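# Every 0/1-polytope is a join factor of a facet of the asymmetric traveling salesman polytope

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Billera and Sarangarajan showed that every 0/1-polytope is affinely equivalent to a face of an asymmetric traveling salesman polytope. We show that this face can be made a join factor of a facet. For a full-dimensional 0/1-polytope, the number of cities is linear in the size of a CNF formula describing its vertices. As a consequence, for all large $n$ there are facets with coefficients $O(n)$ on which Carr's dimension reduction technique, carried down to a point with integer inequalities, needs coefficients $2^{\Omega(n)}$.

## 1 Introduction

A tour is a Hamilton cycle in the complete directed graph on $n$ vertices. The asymmetric traveling salesman polytope $P_n$ is the convex hull of the incidence vectors of the tours. Its equality system is generated by the degree equations, and its dimension is $n^2-3n+1$ [1].

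Carr [2] introduced the dimension reduction technique and used it to reprove Fischetti's theorem [3] that clique trees define facets of $P_n$. He suggested that the technique will nearly always succeed given enough patience, and that a computer might carry it out in some cases. This raises the question of how complicated a facet of $P_n$, and a proof that it is one, can be.

A polytope $F$ is the *join* of two faces $Q'$ and $R$, called its *join factors*, if $F=\operatorname{conv}(Q'\cup R)$ and $\dim F=\dim Q'+\dim R+1$. The faces of $F$ are then the joins of faces of $Q'$ with faces of $R$. In particular, the faces between $R$ and $F$ form a copy of the face lattice of $Q'$, and every maximal chain of faces of $F$ induces one of $Q'$.

The *size* of a formula in conjunctive normal form (CNF) is its number of variables plus its number of occurrences of literals. We prove the following.

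**THEOREM:** There is a constant $\kappa$ with this property. Let $\Phi$ be a satisfiable CNF formula of size $s$ in $d$ variables, and let $Q\subseteq\mathbb R^d$ be the convex hull of its satisfying assignments. For every $n\ge\kappa s$ one can construct in polynomial time a valid inequality $cx\ge c_0$ for $P_n$, with integer coefficients between $0$ and $c_0=O(s)$, whose face $F$ satisfies:

(i) $F$ has a join factor that is the image of $Q$ under an injective affine map with integer coefficients.

(ii) $\dim P_n-\dim F=1+d-\dim Q$.

Thus $F$ is a facet if and only if $Q$ is full-dimensional.

**COROLLARY 1:** Every 0/1-polytope of dimension $d\ge1$ with $v$ vertices is affinely equivalent to a join factor of a facet of $P_n$, for every $n$ above a constant times $d^2v$.

**COROLLARY 2:** For all large $n$, $P_n$ has a facet with integer coefficients $O(n)$ such that every dimension reduction proof of it, in the sense of 2.1, uses a coefficient of absolute value $2^{\Omega(n)}$.

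**COROLLARY 3:** It is NP-complete to decide, given $\Phi$, whether the inequality of the theorem defines a facet, although it is always valid.

The closest earlier results concern faces. Billera and Sarangarajan [4] realized every 0/1-polytope as a face of some $P_n$, and Maksimenko [5] did this for polytopes given by CNF formulas. Such a face, obtained by deleting arcs, can be enlarged to a facet by lifting the arcs back in. But lifting gives no control over the tours that become tight. Here we prescribe the coefficient of every arc and determine the equality system.

Papadimitriou and Wolfe [6] showed that recognizing facets of the symmetric polytope is $D^p$-complete. Corollary 3 is in that spirit, but the theorem preserves a whole polytope and not just the answer to a decision problem.

## 2 Background for the proof

### 2.1 the dimension reduction technique

A *dimension reduction proof* for a face $F$ is a chain of nonempty faces
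$$F=F_0\supsetneq F_1\supsetneq\dots\supsetneq F_t,\qquad t=\dim F,$$
where $F_j=\{x\in F_{j-1}: a_jx=b_j\}$ for an integer inequality $a_jx\le b_j$ valid on $F_{j-1}$. Each step is certified by one tour in $F_{j-1}\setminus F_j$.

Carr also allows stopping at a face whose dimension is already known. We consider chains continued to a point. The steps in his clique tree proof use only $x_{ij}\ge0$ and $x_{ij}+x_{ji}\le1$.

### 2.2 tours as permutations

Our vertices will be linearly ordered and colored, with an odd number of colors. Let $\sigma$ send each vertex to the next vertex of the same color, cyclically. The cycles of $\sigma$ are the color classes.

Write the successor map of a tour as $u\mapsto\sigma(\tau(u))$, and identify the tour with the permutation $\tau$. The *link* $(u,v)$ stands for the arc from $u$ to $\sigma v$, and it exists unless $u=\sigma v$. A tour uses the links $(u,\tau u)$. By the cycles of $\tau$ we mean those of length at least two.

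Every tour $\tau$ has two properties.

(A) The color sets of its cycles form a connected hypergraph covering all colors.

(B) It has an even number of cycles of even length.

Property (A) holds because the vertices of a component are invariant under both $\sigma$ and $\tau$. Property (B) holds because $\sigma$ has an odd number of cycles, so $\sigma$ and $\sigma\tau$ have the same sign. This use of parity is classical [7].

A cycle is *increasing* if, starting from its least vertex, it visits its vertices in increasing order. It is *plain* if it meets each color at most once, except possibly for one color that it meets exactly three times, in the cyclic order of $\sigma$.

**LEMMA 1:** Let $C$ be a cycle.

(a) If its vertices lie in different cycles of a permutation $\alpha$, then $\alpha C$ merges these cycles into one.

(b) If $C$ is plain, then $\sigma C$ merges the color classes met by $C$ into one cycle.

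(c) Suppose $C$ is increasing, meets one color at exactly two vertices $u<v$, and meets other colors at most once. Then the classes met by $C$ form two cycles of $\sigma C$. One contains all vertices of the repeated color outside $[u,v]$. The other contains the whole class of each vertex of $C$ outside $[u,v]$.

In each case the remaining cycles are unchanged.

**PROOF:** Put $\alpha=\sigma$ in (b) and (c). Let $\beta$ be the first return map of $\alpha$ on the vertices of $C$. From $w\in C$, the permutation $\alpha C$ goes to $\alpha(Cw)$ and then follows $\alpha$ until $\beta(Cw)$. So the cycles of $\alpha C$ meeting $C$ correspond to the cycles of $\beta C$.

In (a), $\beta$ is the identity. In (b), it is the identity or a 3-cycle with the same cyclic order as $C$, so $\beta C$ is one cycle. In (c), $\beta=(u\ v)$, and $\beta C$ separates the vertices of $C$ in $[u,v)$ from the others. ∎

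In particular, a plain cycle meeting every color is a tour.

### 2.3 outline of proof

Part I turns a weighted hypergraph into a valid inequality for $P_n$. Its tight tours are those encoding lightest connected subfamilies of the hypergraph, together with a set $R_0$ of auxiliary tours.

Part II shows that $R_0$ determines every coefficient, except for the scale and one parameter per hyperedge. Part III chooses the hypergraph so as to encode $\Phi$. Part IV proves the corollaries.

# Part I: the inequality

## 3 type of inequality under investigation

### 3.1 columns

Take an odd number $N\ge11$ of *base colors*, one of which is called $\rho$. A *column* is a sequence of distinct base colors of odd length at least three.

Fix a family of columns $E$ with integer weights $0<w_E<W$. Assume:

(C) Every connected subfamily covering all base colors has weight at least $W$.

### 3.2 vertices

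Add two more colors, $Y$ and $Z$. A *row* lists the base colors in a fixed order. A *stretch* is eight consecutive rows.

The vertices are divided into intervals called *blocks*. The *large blocks* have the following colors and weights.

- For each column $E$, a block with color sequence $E$ and weight $w_E$.
- A block $T$ with colors $Y,Z,\rho$ and weight $w_T=W$.
- A block $S$ consisting of $Z$ and one stretch, with weight $w_S=W$.
- A block $U$ consisting of $Y$, seven stretches, $Z,Z$, seven stretches, and one more row, with weight $w_U=0$.

The length of $U$ is even. The other large blocks have odd length and are called *odd blocks*. The two vertices of color $Z$ in $U$ form the *center*, which separates the two *halves* of $U$.

Positions in a block are numbered from 1, and position 1 is its *root*. The root of $U$ is called $r$. A *closing position* is a position greater than 1 with the same parity as the length of the block.

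Every other block is a single vertex. A *window* consists of five consecutive copies of a list of all $N+2$ colors, each vertex being its own block.

The order begins with two windows $H_1,H_2$, continues with the large blocks, and ends with a window $H_3$. Insert single vertices after $H_2$ and before $H_3$ so that the vertex just before $U$ is a single vertex of color $Z$, and so that:

(D) Cyclically adjacent vertices have different colors, except for the two in the center.

We may insert as many as we like. So $n$ can be any number above a constant times $N+\sum_E|E|$. Since $N$ is odd, we also have:

(E) If $u$ and $\sigma u$ lie in one block, their distance is odd.

### 3.3 coefficients

Each link $(u,v)$ receives a cost as follows.

| kind | condition | cost |
|---|---|---|
| idle | $u=v$ | $0$ |
| forward | $u<v$, in different blocks or at odd distance | $0$ |
| closing | $u$ at a closing position of $B$, and $v$ the root of $B$ | $w_B$ |
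| return | $u>v$, in different blocks | $2W$ |
| odd | $u>v$, in one block at odd distance, not closing | $2W$ |
| even | $u\ne v$, in one block $B$ at even distance, not closing | $2W-w_B$ |

There is one exception. An even link $(u,v)$ of $U$ is a *skip link* if $u$ precedes the center and $v$ either follows the center or equals $r$. A skip link costs $W$.

Return, odd and even links are *heavy*. Each heavy link costs at least $W$. The inequality under investigation is
$$c(\tau)\ge 2W,\tag{1}$$
where $c(\tau)$ is the total cost of the links of $\tau$.

For a column $E$, let $L_E(\tau)$ be the number of closing links of $E$ used by $\tau$, minus the number of even links of $E$ used by $\tau$. Let $R_0$ be the set of tight tours on which every $L_E$ vanishes.

A *column tour* is a tour without heavy links consisting of the cycle $(1\,2\,3)$ of $T$ and one cycle in each member of a family of columns. This family is connected and covers the base colors, by (A). Its incidence vector is $(L_E(\tau))_E$.

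**LEMMA 2:** Inequality (1) is valid. The tight tours outside $R_0$ are exactly the column tours whose family has weight $W$.

**PROOF:** If $\tau$ has two heavy links or a link of cost $2W$, then (1) holds. In these cases equality leaves no room for a closing or even link of a column, so $\tau\in R_0$.

Otherwise $\tau$ has no return link, and each of its cycles stays in a block. A cycle without heavy links is increasing and passes through the root. Its length is even in $U$ and odd in an odd block. Every cycle in $T$ that avoids links of cost $2W$ uses the closing link of $T$.

*Suppose the only heavy link is an even link of an odd block $B$.* By (A), color $Y$ is met by a cycle in $T$ or in $U$.

If $T$ contains a cycle, the cost is at least $(2W-w_B)+W\ge2W$. Equality requires $B\in\{S,T\}$, and then $\tau\in R_0$.

If $U$ contains a cycle, then by (B) the cycle through the heavy link has even length. The forward links on it change the parity of the position, so there is an even number of them. Hence it also uses a closing link of $B$. The cost is at least $2W$, and equality gives $\tau\in R_0$.

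*Suppose the only heavy link is a skip link.* Every downward link used in $U$ then ends at $r$. So $U$ contains just one cycle, which is increasing and misses the center. Color $Z$ must be met in $S$ or $T$, at an additional cost $W$. Equality again gives $\tau\in R_0$.

*Suppose there is no heavy link.* By (B) there is no cycle in $U$, so $Y$ forces the cycle of $T$. If $S$ contains a cycle, the cost is at least $2W$, with equality only in $R_0$. Otherwise $\tau$ is a column tour, and (C) applies. ∎

# Part II: the equality system of the auxiliary tours

## 4 tours used in second part

### 4.1 threads and rings

Consider a set of base colors that omits at most six. In any stretch there is a path of forward links that meets exactly these colors, once each, and starts at a position of prescribed parity.

To find it, start in the first or second row and take the colors in row order. Whenever the next desired color is at even distance, take it from the following row. This happens only after an omitted color, so eight rows suffice.

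We call such a path a *thread*. The center contains both parities. So a thread in the first half of $U$ may also end with a vertex of color $Z$, and a thread in the second half may begin with one.

A *ring* is an increasing cycle consisting of forward links and one return link. A plain ring meeting every color belongs to $R_0$.

**LEMMA 3:** Let $C$ be a cycle of even length at most six that avoids $r$. Suppose $C$ is plain, or is a cycle through the root of $S$, contained in $S$, of the kind in Lemma 1(c). Then there is a cycle $C'$ in $U$, disjoint from $C$ and made of forward and closing links, such that $CC'$ is a tour.

**PROOF:** The permutation $\sigma C$ has an even number of cycles. By Lemma 1, each contains all the vertices in $U$ of some color. For each cycle not containing $r$, choose such a color, taking a base color if possible.

An odd number of colors is chosen, and at most six base colors are omitted. Color $Z$ is chosen only if $C$ misses the center.

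Take a stretch in the first half of $U$ that $C$ misses. Use it to thread the chosen colors, starting at an even position. The thread ends at an even position, so it forms a cycle $C'$ with $r$. Apply Lemma 1(a). ∎

### 4.2 links between blocks

A link is *short* if it is a forward link not going from $H_1$ to $H_3$, or a return link from $H_3$ to $H_1$. Every other link between different blocks is *long*.

**LEMMA 4:** Every long link lies in a tour of $R_0$ whose other links are idle, short, or closing links of $U$. This tour has exactly one heavy link, which is a return link.

**PROOF:** Let $(a,b)$ be long, and let $I$ be the cyclic interval running upward from $b$ to $a$. In any ring contained in $I$ and using $(a,b)$, all other links are short.

If $a$ and $b$ have different colors, let $C=(a\ b)$. Otherwise let $C=(a\ b\ b')$ with $b'=\sigma b$, which lies strictly inside $I$. In both cases $C$ is plain.

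*Suppose $r\in C$.* The vertices of $C$ lie in different blocks, so $C$ is a ring. It has a forward link at $r$ other than $(a,b)$. We insert into this link a thread through all colors missed by $C$.

If the link leaves $r$, start the thread at an even position. If it enters $r$, let the thread end at an even position and use a closing link. The result is a plain cycle meeting every color, and it has the required form.

*Suppose $r\notin C$.* If $C$ has length two, apply Lemma 3. Otherwise we insert a vertex $x\ne r$ of another color to obtain a ring of length four, and then apply Lemma 3.

If $b'$ and $a$ lie in one block at even distance, let $x$ be the vertex following $b'$. In the remaining case $C$ is already a ring, by (E). Let $(u,v)$ be the first of $(b,b')$ and $(b',a)$ that joins different blocks. Let $x$ be the vertex following $u$, unless that vertex is in the block of $v$. In that event let $x$ be the vertex preceding $v$.

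By (D), $x$ lies strictly between $u$ and $v$ and has another color. The exception in (D) cannot arise, because $(u,v)$ was chosen first. Finally, $x=r$ would require $u$ to be the vertex just before $U$. But then $u$ has color $Z$, so $v$ is in the center and $x$ is the vertex before the center. ∎

### 4.3 links inside a block

**LEMMA 5:** Every odd or even link is the only heavy link of some tour in $R_0$. For a skip link, the only other link of positive cost in this tour is a closing link of $S$.

**PROOF:** We name vertices by their positions in the block $B$.

Let $(i,j)$ be an odd link. Take $C=(i\ j)$ if the colors differ, and $C=(i,\,j,\,\sigma j,\,\sigma j+1)$ if they agree. By (E), the other links of $C$ are forward. The cycle is plain and avoids $r$, so Lemma 3 completes it.

Now let $(i,j)$ be an even link. We first construct a cycle $C$ through this link and the root of $B$.

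Let $\gamma$ be the path $(i,j)$, unless $i>j$ and the two have the same color. In that case let $\gamma$ be $(i,j,\sigma j)$ or $(\sigma^{-1}i,i,j)$. In $U$, use the second form exactly when $i$ precedes the center.

Extend $\gamma$ in two ways.

- If it begins at an odd position greater than 1, put before it a smaller position $x\in\{2,4,6\}$.
- If it ends neither at the root nor at a closing position, put after it a larger position $x'$, chosen among the last three closing positions.

Close the path through the root to obtain $C$. It has at most six vertices, and all its links except $(i,j)$ are forward or closing.

Choose $x$ and $x'$ with colors not on $\gamma$ whenever possible. This can fail only in $S$ or $U$, and only in two cases:

- $i=3$ and $j$ has the color of position 2;
- $j$ is the next to last position and $i$ has the color of the last.

In both cases $i<j$. Since $N\ge11$, the two cases exclude each other, and $x$ and $x'$ have different colors when both are present. Hence $C$ is plain or is of the kind in Lemma 1(c).

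*Case 1: $B$ is an odd block.* Then $C$ has even length and contains one even link and one closing link. Its cost is $2W$, and every $L_E$ vanishes on it. Apply Lemma 3.

*Case 2: $B=U$ and $(i,j)$ is not a skip link.* Then $C$ has odd length and cost $2W$.

If $i$ does not precede the center, consider the link of $C$ entering $i$. It passes over a stretch of the first half that $C$ misses. Otherwise consider the link leaving $j$. It passes over such a stretch of the second half, where a closing link is regarded as running to the end of $U$. In both cases the link also passes over the center, unless $C$ already meets $Z$.

Insert into this link a thread through every color missed by $C$, and also through the color met twice if there is one. The resulting cycle is plain and meets every color. Its length is $N+2$ or $N+4$, so the thread has an even number of vertices. With the appropriate starting parity, all new links are therefore forward or closing.

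*Case 3: $(i,j)$ is a skip link.* Then $C$ is increasing, has odd length, and misses the center.

If $i$ and $j$ are even and have the same color, enlarge $C$ as follows. Insert positions $2,3$ before $i$ if $i>2$. Otherwise insert the last two positions after $j$.

Now $C$ is plain, or it is of the kind in Lemma 1(c) and the two neighbors of $r$ have different colors. By Lemma 1, every cycle of $\sigma C$ except the class $Z$ contains all the vertices in $S$ of some base color. There is an even number of these cycles. Thread one such color from each in $S$, starting at an even position, and close the thread through the root of $S$. Lemma 1(a) gives a tour of cost $W+W$. ∎

## 5 main body of second part

**PROPOSITION:** The functions $c-2W$ and $L_E$, one for each column $E$, form a basis of the affine functions on $P_n$ that vanish on $R_0$.

Let $f$ be a function on links whose sum is the same number $f_0$ on every tour of $R_0$. Using the degree equations, we make $f$ zero on idle links. We may still add a potential difference $\pi_v-\pi_u$ to each $f(u,v)$.

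### 5.1 beginning phase

Let $a<b<e$ have three different colors, and suppose $(a,b)$, $(b,e)$ and $(a,e)$ are forward links. Suppose also that $H_1$ or $H_3$ is disjoint from $[a,e]$. We claim that
$$f(a,b)+f(b,e)=f(a,e).\tag{2}$$

Extend $(a,e)$ to a ring that misses the color of $b$ and meets every other color once. Take the new vertices from the first, third and fifth lists of the disjoint window, using each of these lists. Let $b'$ and $b''$ be the vertices of the color of $b$ in the second and fourth lists.

Inserting $b$, $b'$ or $b''$ changes the sum of $f$ by an amount $\delta$, $\delta'$ or $\delta''$. Inserting any one of them gives a tour in $R_0$, and so does inserting all three. Thus
$$\delta=\delta'=\delta''=\delta+\delta'+\delta''.$$
So $\delta=0$, which is (2).

Let $X$ be the first list of $H_1$. Choose potentials so that $f$ vanishes on the links from the first vertex of $X$ to the others. By (2), it vanishes on all forward links in $X$.

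For a later vertex $a\notin H_3$, equation (2) shows that $f(x,a)$ is the same for all $x\in X$ whose color differs from that of $a$. Choose $\pi_a$ to make this value zero. Applying (2) with an $x$ of a third color gives $f=0$ on all forward links outside $H_3$ whose ends have different colors.

Repeat the last step for the vertices of $H_3$, using the first list of $H_2$ in place of $X$. We conclude that $f=0$ on every short forward link whose ends have different colors.

### 5.2 middle phase

*Short return links.* A link from $H_3$ to $H_1$ can be completed through $H_2$ to a plain ring meeting every color. If its ends have the same color, take a third vertex of that color in the middle list of $H_2$, with other colors on both sides. Hence $f=f_0$ on short return links.

*Short forward links with ends of the same color.* For such a link $(a,b)$, one of $H_1,H_3$ is disjoint from $[a,b]$. Use this window to extend the link to a plain ring meeting every color, with the third vertex of their color in the middle list and other colors on both sides of it.

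Make the ring begin in $H_1$ and end in $H_3$. If $a$ and $b$ both lie in $H_1$ or both lie in $H_3$, include a vertex of $H_2$. All other links of the ring have then been determined, and they give $f(a,b)=0$.

*Closing links of $U$.* For such a link $(u,r)$, take a path in $H_1$, followed by $u$, $r$, and a vertex of $H_3$, meeting every color once. This is a tour in $R_0$, so $f(u,r)=0$.

*Long links.* Lemma 4 now gives $f=0$ on long forward links.

### 5.3 ending phase

Let $B$ be an odd block. Lemma 3 completes each of the cycles $(1\ 3)$ and $(1\ 3\ 4\ i)$, for odd $i\ge5$, to a tour in $R_0$. Comparing these tours shows that $f$ has a common value $a_B$ on the closing links of $B$.

The cycle of $T$, together with a cycle in $S$ threading all base colors except $\rho$, is a tour in $R_0$. Hence $a_T+a_S=f_0$.

Next, start at $r$ and thread all base colors except $\rho$ in the first stretch of $U$. The thread ends at an odd position $i$, so $(i,r)$ is a skip link. The resulting cycle and the cycle of $T$ form a tour in $R_0$. Therefore $f(i,r)+a_T=f_0$. Lemma 5 gives $f(i,r)+a_S=f_0$. It follows that $a_T=a_S=f_0/2$.

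### 5.4 evaluation of results

Put $\lambda=f_0/(2W)$ and
$$g=f-\lambda c-\sum_E(a_E-\lambda w_E)L_E.$$
This function vanishes on idle, forward and closing links, and its sum on each tour of $R_0$ is zero. By 5.2 and Lemmas 4 and 5, each heavy link is the only heavy link of some tour in $R_0$. Hence $g=0$, and the functions of the proposition span.

For independence, suppose $\lambda(c-2W)+\sum_Eu_EL_E$ vanishes on all tours. Its link coefficients then come from the degree equations. They vanish on idle links, so they are potential differences. They also vanish on forward links, so the potential is constant and all the coefficients are zero. A return link gives $\lambda=0$, and the closing links then give $u_E=0$. This proves the proposition. ∎

# Part III: encoding a formula

## 6 columns used in third part

By repeating literals and adding tautologies, we may assume that every clause and every variable has at least two occurrences of literals. We may also assume that the total number $m=O(s)$ of occurrences is at least six.

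Arrange the occurrences of each variable in a cycle, and write $o^+$ and $o^-$ for the neighbors of $o$. Arrange the occurrences in each clause in another cycle, and write $o^*$ for the successor of $o$.

The base colors are $\rho$ and two *pairs* of colors $p_o,q_o$ for each occurrence $o$. Thus $N=4m+1$. Put $W=m$.

Each occurrence has two *value columns* of length five and weight 1:
$$A_o^1=(\text{root},\,p_o,\,q_o),\qquad A_o^0=(\text{root},\,p_o,\,q_{o^-}).$$
The root of $A_o^b$ is $\rho$ if the value $b$ makes the literal at $o$ true. Otherwise it is the first color of $p_{o^*}$. This makes a false clause close up into a subtour, an idea from [4].

For each variable $y_i$ fix an occurrence $o_i$, and call $A_{o_i}^1$ its *reader*. Call a pair *tested* if it is not one of the pairs $p_{o_i},q_{o_i}$. For $1\le i<d$, add a *bridge column* of weight 1, consisting of $\rho$, $q_{o_i^+}$ and $q_{o_{i+1}^+}$. Value columns and bridge columns are called *small*.

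A small column meets at most three pairs, and a pair meets at most four small columns. So the tested pairs can be divided into a bounded number of nonempty classes $D$ such that $|D|<m/2$ and no small column meets two pairs of one class.

For each class add a *test column* $K_D$, consisting of $\rho$ and all pairs outside $D$. Its weight is $m-|D|$. The total length of all columns is $O(m)$.

**LEMMA 6:** Condition (C) holds. The connected covering families of weight $m$ are:

(a) for each satisfying assignment $y$, the family of columns $A_o^b$ in which $b$ is the value of the variable at $o$;

(b) a column $K_D$, together with one small column containing each pair of $D$.

Each family in (a) belongs to exactly one column tour, and each family in (b) belongs to at least one.

**PROOF:** The second color of a pair occurs only in columns containing the whole pair.

Two test columns weigh more than $m$. A covering family with just one test column $K_D$ needs a different small column for each pair in $D$. So its weight is at least $m$, with equality only in case (b).

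For a family in (b), take the increasing cycle through all of $K_D$. In each chosen small column take the triangle formed by its root and its pair from $D$. These cycles use forward and closing links. The color of each root occurs in $K_D$, so by Lemma 1(a) the cycles merge all base colors. Adding the cycle of $T$ gives a tour.

A covering family without test columns contains $A_o^0$ or $A_o^1$ for each $o$. Its weight is at least $m$, and equality means it contains exactly one of each and nothing else. If it contains $A_o^0$, then covering $q_o$ requires $A_{o^+}^0$. So the choices come from an assignment $y$.

Each pair now lies in exactly one chosen column. The chosen column at $o$ is attached through its root to $\rho$ if its literal is true, and to the chosen column at $o^*$ otherwise. Thus the family is connected exactly when $y$ satisfies every clause.

In that case the $m$ chosen columns must connect $4m+1$ colors. A cycle in one of them reduces the number of components by at most four. So each cycle must use all five vertices, and is necessarily $(1\,2\,3\,4\,5)$. Conversely, when these cycles are added one at a time, each meets five different components. Lemma 1(a) shows that, with the cycle of $T$, they form a tour. ∎

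## 7 proof of the theorem

Let $F$ be the face defined by (1) for these columns. The claims about $n$, the coefficients and the running time follow from the construction.

Let $x(y)$ be the incidence vector of the tour belonging to a satisfying assignment $y$. Each of its coordinates is $0$, $1$, $y_i$ or $1-y_i$. So $x(\cdot)$ extends to an affine map with integer coefficients. It is injective because $L_E(x(y))=y_i$ when $E$ is the reader of $y_i$.

Put $Q'=x(Q)$. Let $R$ be the convex hull of $R_0$ and the column tours of type (b). By Lemmas 2 and 6, $F=\operatorname{conv}(Q'\cup R)$.

By the proposition, the affine functions vanishing on $R$ are the functions
$$\lambda(c-2W)+\sum_Eu_EL_E$$
for which $u$ sums to zero on each family of type (b). This condition says two things. First, $u$ is constant on the small columns containing any one tested pair. Second, $u_{K_D}$ is minus the sum of these constants over $D$.

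The value columns of a variable, joined by their shared pairs $p_o$ and $q_o$, form a cycle. Removing the reader leaves a path joined by tested pairs. The bridge columns connect these paths.

Consequently all small columns other than the readers have a common value $u_0$. The readers have values $u_1,\dots,u_d$, and these $d+1$ parameters are free. At $x(y)$ the function takes the value
$$m\,u_0+\sum_{i=1}^d(u_i-u_0)\,y_i.\tag{3}$$
As the parameters vary, (3) gives every affine function of $y$ exactly once.

Thus every affine function on $Q'$ extends to one vanishing on $R$. Applying these extensions to an affine dependence among points of $Q'\cup R$ shows that it splits into a dependence in $Q'$ and one in $R$. Hence $F$ is the join of $Q'$ and $R$, which proves (i).

A function of the above form vanishes on $F$ exactly when (3) vanishes on $Q$. This leaves the parameter $\lambda$ and $d-\dim Q$ others, which proves (ii). ∎

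# Part IV: consequences

## 8 proofs of the corollaries

**PROOF OF COROLLARY 1:** A 0/1-polytope of dimension $d$ projects injectively onto some $d$ of its coordinates. So we may assume it is full-dimensional in $\mathbb R^d$.

Consider each proper prefix of a vertex, including the empty prefix. If one of its two extensions by a bit is not a prefix of a vertex, write a clause forbidding that extension. This gives at most $dv$ clauses, each of length at most $d$. Their solutions are exactly the vertices. Apply the theorem. ∎

**PROOF OF COROLLARY 2:** Choose a prime $p$ with $2^k<p<2^{k+1}$, and write $p=\sum_{j=0}^k\varepsilon_j2^j$ in binary. Take variables $t$, $g_0,\dots,g_k$, and $h_j,h_j'$ for $0\le j<k$. Variables $h_j,h_j'$ with other indices are read as zero. Impose these conditions for all $j$:

- If $t=0$, then $g_j=h_j+h_j'-2h_jh_j'+h_{j-1}h_{j-1}'$.
- If $t=1$, then $h_j=h_j'=0$ and $g_j=\varepsilon_jg_0$.

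Each condition involves at most six variables, so together they form a CNF formula of size $O(k)$. On every solution the linear form
$$\varphi=\sum_j2^j(g_j-h_j-h_j')$$
equals $0$ or $p$.

The solutions include zero and the vectors with supports $\{g_j,h_j\}$, $\{g_j,h_j'\}$ and $\{h_j,h_j',g_{j+1}\}$. An affine function vanishing on these is a linear combination of $\varphi$ and $t$. The two solutions with $t=1$ force both multipliers to be zero. So $Q$ has full dimension $d=3k+2$. For large $n$ we may take $k$ proportional to $n$, and the theorem gives a facet $F$ of $P_n$.

Consider a dimension reduction proof for $F$. Each step lowers the dimension by exactly one. Since $F$ is a join, each step lowers the dimension of its intersection with $Q'$ by at most one. We obtain a chain
$$Q=Q_0\supsetneq Q_1\supsetneq\dots\supsetneq Q_d=\{z\}.$$
Here $Q_l$ is cut out of $Q_{l-1}$ by an integer affine function $\psi_l(y)=b_j-a_jx(y)$, for some step $j$.

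Choose vertices $z_l\in Q_{l-1}\setminus Q_l$. The matrix $(\psi_l(z_{l'}))_{l,l'}$ is triangular with nonzero diagonal. It is the product of an integer matrix and the matrix with columns $z_{l'}-z$. The latter is singular modulo $p$, because $\varphi$ annihilates its columns modulo $p$.

Therefore $p$ divides some diagonal entry, and for the corresponding step
$$p\le|\psi_l(z_l)|=|a_j(x(z)-x(z_l))|\le2n\|a_j\|_\infty.$$
Hence $\|a_j\|_\infty\ge2^k/(2n)=2^{\Omega(n)}$. ∎

**PROOF OF COROLLARY 3:** A list of $d+1$ affinely independent satisfying assignments certifies that the inequality defines a facet. So the problem is in NP.

Given any CNF formula $\Psi$, introduce a variable $t$ and add the literal $\neg t$ to every clause. The new formula is satisfied by the whole cube $t=0$. It has a solution with $t=1$ exactly when $\Psi$ is satisfiable. Thus its polytope is full-dimensional exactly when $\Psi$ is satisfiable. ∎

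# Part V: conclusion

Establishing a facet of the asymmetric traveling salesman polytope includes, as a special case, establishing the dimension of an arbitrary 0/1-polytope. Every dimension reduction proof for one of our facets contains such a proof for $Q$. In particular, no supply of integer inequalities with subexponential coefficients gives dimension reduction proofs for all facets. Carr's hope of automating facet proofs in some cases is unaffected, but no polynomial time program handles all valid inequalities unless P = NP.

The second join factor $R$ is large and depends on the formula. We do not know whether it can always be chosen to be a simplex, which would make every 0/1-polytope the base of an iterated pyramid that is a facet. Our proof also relies on the sign of a permutation, and we have not proved the corresponding theorem for the symmetric polytope.
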